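# The Time–Query Tradeoff for Deterministic Noisy Binary Search in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary search in a graph, a strategy queries vertices, and each reply points along a shortest path to a hidden target. Each reply may be corrupted with a fixed probability $p<\frac12$. Given a distance oracle, Dereniowski, Łukasiewicz and Uznański reached the optimal $O(\log n)$ queries in near-linear time by random sampling. They asked for tradeoffs between time and queries, and for lower bounds.

We determine this tradeoff for deterministic strategies on graphs with polynomially bounded integer edge lengths, when $p<\frac14$. Fix $0<\gamma<1$ such that $1/\gamma$ is not an integer. With total time $n^{1+\gamma}$, the optimal number of queries is $\log^k n$ up to powers of $\log\log n$, where $k=\max\{2,\lfloor1/\gamma\rfloor\}$. For $\frac14\le p<\frac12$, our bounds differ by at most one further logarithmic factor.

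The lower bounds are unconditional and need no noise. They show that on weighted graphs, no deterministic strategy with $O(\log n)$ queries runs in time $n^{2-\eta}$ for a fixed $\eta>0$. On unweighted graphs we break this barrier: for every fixed $p<\frac12$ and $\eta>0$, a deterministic strategy asks $O(\log n)$ queries in time $O(n^{3/2+\eta})$.

## 1 Introduction

Binary search extends from sorted arrays to graphs: the searcher points at a vertex and is told in which direction the target lies. Onak and Parys [OP06] studied this game on trees. Emamjomeh-Zadeh, Kempe and Singhal [EKS16] studied it on all graphs with positive edge lengths, and showed that $O(\log n)$ queries suffice even under noise. We use their model.

> **Problem formulation.** A connected undirected graph $G$ on $V=\{1,\dots,n\}$ has positive integer edge lengths and an unknown *target* $v^*$. A *query* names a vertex $q$. The correct reply is $q$ if $q=v^*$. Otherwise it is a neighbor $v$ such that the edge $qv$ lies on a shortest path from $q$ to $v^*$, with ties broken by an adversary. Independently for each query, with a known probability $p<\frac12$, the adversary may instead reply with $q$ or any neighbor, correct or not. A *strategy* must output $v^*$.

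As in [DŁU20], the strategy has an oracle for the distance $d(u,v)$. A call to this oracle is a *probe*. Probes and arithmetic on $O(\log n)$-bit numbers take unit time. *Time* means the total time of the search.

The classical query-optimal strategies repeatedly query a weighted median, which takes quadratic time to find. Dereniowski, Łukasiewicz and Uznański [DŁU20] query the median of a small random sample instead, and obtain near-linear time. Their first open problem asks how time can be traded against queries, and they also ask for lower bounds. With random bits, their result leaves little to trade once near-linear time is available. We therefore study the following.

> **Research question.** How many queries does a deterministic strategy need when its running time is limited to $n^{1+\gamma}$?

### 1.1 Motivation

In interactive learning [EK17], vertices are candidate rankings, clusterings or classifiers, and a query is an interaction with a user. Some of these applications need edge lengths. The graphs are large, so it matters how many extra interactions a saving in computation costs.

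Deterministic median approximation does not answer this question. In truly subquadratic time it cannot beat the factor $4$ in general metrics [Cha17]. Moreover, querying even a $(1+\varepsilon)$-approximate median may take polynomially many queries [DMS19].

### 1.2 Our Results and Techniques

Hidden constants may depend on $k$, $\eta$, $p$, and the polynomial that bounds the lengths.

**Theorem 1.1.** *Fix an integer $k\ge1$, $\eta>0$ and $0\le p<\frac12$. Suppose that the edge lengths are bounded by a known polynomial in $n$. There is a deterministic strategy that finds the target with probability at least $1-n^{-3}$ over the noise. It asks $O(\log n)$ queries if $k=1$, and $O(\log^k n\,\log\log n)$ queries if $k\ge2$. Its time is*

- *(a) $O(n^{1+1/k+\eta})$ in general;*
- *(b) $O(n^{1+1/(k+1)+\eta})$ if the graph is unweighted;*
- *(c) $O(n^{1+1/(k+1)+\eta})$ if $k\ge2$ and $p<\frac14$.*

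Part (b) with $k=1$ gives the optimal order of queries in time $O(n^{3/2+\eta})$ on every unweighted graph.

**Theorem 1.2.** *Fix an integer $k\ge2$ and $\eta>0$. Let $\gamma_2=1$, and let $\gamma_k=1/k$ for $k\ge3$. Suppose that a deterministic strategy makes at most $n^{1+\gamma_k-\eta}$ probes and finds the target, when all replies are correct, in every $n$-vertex graph with lengths in $\{1,\dots,n\}$. Then in the worst case it asks*
$$\Omega\!\left(\frac{\log^k n}{(\log\log n)^{k-1}}\right)$$
*queries. If it must handle unrestricted lengths with $n^{2-\eta}$ probes, where $\eta<\frac12$, then it asks $\Omega(n^{\eta/20})$ queries.*

The hard instances are complete graphs whose lengths satisfy the triangle inequality. Reading an adjacency list entry is then just a probe, so the theorem also covers strategies with adjacency lists. It holds for every $p$, because the adversary may always reply correctly. It makes no claim about unweighted graphs.

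**Corollary 1.3.** *Fix $p<\frac14$ and $0<\gamma<1$ with $1/\gamma\notin\mathbb Z$. On graphs with lengths in $\{1,\dots,n\}$, the optimal number of queries of a deterministic strategy with time $O(n^{1+\gamma})$ is $\log^k n\cdot(\log\log n)^{\pm O(1)}$, where $k=\max\{2,\lfloor1/\gamma\rfloor\}$. For $\frac14\le p<\frac12$, the lower bound is unchanged and the upper bound grows by at most a factor of $O(\log n)$.*

For $p<\frac14$ the tradeoff is thus a staircase:

| Exponent of the time | Queries, up to powers of $\log\log n$ |
|---|---|
| above $2$ | $\log n$ |
| between $4/3$ and $2$ | $\log^2 n$ |
| between $5/4$ and $4/3$ | $\log^3 n$ |
| between $6/5$ and $5/4$ | $\log^4 n$ |

The sampling argument of [DŁU20] also works with edge lengths (Remark 2.3). Hence, on weighted graphs, randomization reduces the time of query-optimal search from nearly quadratic to nearly linear.

**Techniques.** Our strategy never certifies that a vertex is close to a median. It queries the vertex and examines the reply. A reply that few candidates agree with makes progress in the search. A reply that most candidates agree with, whether true or false, is a direction in which the average distance to the candidates drops quickly.

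To use few such directions, we first evaluate the average distance on a small net. After we beat the best net point by a margin $g$, a ball of radius proportional to $g$ around us contains no net point, so it is small. Leaving this ball recursively multiplies the margin by a constant. Each level of recursion therefore costs a logarithmic factor. A separate argument saves this factor at the last level.

For the lower bound we build *traps*. In a trap, the adversary reveals a descending path one step at a time, always choosing a continuation that has rarely been probed. We then connect many traps so that the strategy must exhaust $\Omega(\log n)$ of them.

### 1.3 Related Work

The query complexity of noisy graph search was determined up to lower-order terms in [EKS16, DTUW19, DŁU21], using multiplicative weights and exact medians. Sampling was used to speed up the search in [EK17, DŁU20]. We know of no earlier subquadratic deterministic strategy with $O(\log n)$ queries for all unweighted graphs. We also know of no earlier lower bound that trades a superlinear number of probes against queries.

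Randomization is known to help in approximating the *value* of a median. Indyk [Ind99] obtains the factor $1+\varepsilon$ in linear time. Chang [Cha18] shows that the best deterministic factor in time $O(n^{1+\gamma})$ is $2\lceil1/\gamma\rceil$. His adversary places a good point among the rarely probed ones, and so does ours. Ours must also produce an exact shortest-path direction after every query, and keep all these directions valid for one target.

Several of our tools are borrowed.

- Descending from the best of a few evaluated points is Aldous's approach to local search [Ald83]. Our penalized potential comes from Ekeland's principle [Eke74].
- Lemma 3.1 builds a density net in the sense of [CDG06]. It combines the blockwise reduction of [GMMMO03] with a greedy rule in the style of [MP03]. See [CF25] for related deterministic clustering.
- Lemma 3.6 is a deterministic form of the center selection of Thorup and Zwick [TZ01].
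- Adding points to a metric through their distance functions goes back to Katětov [Kat88].

### 1.4 Outline

Section 2 reduces the search to finding a vertex whose replies are informative. Section 3 finds such a vertex. Section 4 constructs traps, and Section 5 turns them into an adversary. Section 6 proves the main theorems.

## 2 The Generic Strategy

The vertices *consistent* with a reply $v$ at $q$ form the set
$$N(q,v)=\{u: d(q,u)=d(q,v)+d(v,u)\}\quad\text{if }v\ne q,\qquad N(q,q)=\{q\}.$$
The target is consistent with every correct reply. We keep positive weights $\omega(v)$ and write
$$\mu(S)=\frac{\omega(S)}{\omega(V)},\qquad \Phi(v)=\sum_{u\in V}\mu(u)\,d(u,v).$$
The function $\Phi$ is $1$-Lipschitz, and one evaluation takes $O(n)$ time.

Fix rational constants $\theta$ and $p'$ with $\frac12<\theta<1-p$ and $p<p'<1-\theta$. Put $\sigma=2\theta-1$ and $\xi=1-\theta-p'$. A reply $v$ at $q$ is *heavy* if $\mu(N(q,v))>\theta$. We write
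$$q\Rightarrow_\alpha u\quad\text{when}\quad \Phi(u)\le\Phi(q)-\alpha\,d(q,u).$$
For $\alpha>0$ this relation is reflexive and transitive.

**Observation 2.1.** *If no vertex has $\mu>\frac12$ and $v$ is a heavy reply at $q$, then $v\neq q$ and $q\Rightarrow_\sigma v$.*

*Proof.* We have $\mu(N(q,q))\le\frac12$, so $v\ne q$. Moving from $q$ to $v$ decreases the distance to each vertex of $N(q,v)$ by $d(q,v)$. It increases every other distance by at most $d(q,v)$. ∎

A *batch* consists of $s$ queries to one vertex. The procedure $\mathrm{Step}(q)$ asks a batch at $q$. If some reply is heavy, it returns that reply. Otherwise it *halts* the procedure that is running.

A *finder of cost $R$* is a procedure that always reaches a halting Step within $R$ calls to Step, whatever the replies, provided that no vertex has $\mu>\frac12$.

> **Algorithm Search.**
> 1. Set $\omega(v)=1$ for all $v$.
> 2. Repeat for $\tau=\lceil144\,\xi^{-1}\ln n\rceil$ rounds:
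>    - If some $q$ has $\mu(q)>\frac12$, ask one batch at $q$. Otherwise run the finder.
>    - Halve the weight of each vertex that is inconsistent with more than $p's$ replies of the last batch.
> 3. Return a vertex of largest weight.

**Lemma 2.2.** *With a finder of cost $R$ and a suitable $s=O(\log 2R)$, Algorithm Search asks $O(R\log(2R)\log n)$ queries and returns $v^*$ with probability at least $1-n^{-3}$.*

*Proof.* Call a round *bad* if in one of its batches more than $p's$ replies were handed to the adversary, and *good* otherwise. Choose $s$ so that $R\,e^{-2(p'-p)^2s}\le\xi/16$. By Hoeffding's inequality, a round is bad with probability at most $\xi/16$, conditionally on the past. By the Chernoff bound, at most $\xi\tau/8$ rounds are bad, except with probability $e^{-\xi\tau/48}\le n^{-3}$.

In a good round the target keeps its weight. We claim that the total weight of the other vertices drops by at least a $\xi/2$ fraction.

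Suppose first that $\mu(q)>\frac12$. If $q=v^*$, all other weights are halved. If $q\ne v^*$, the weight of $q$ is halved. Both statements use $1-p'>p'$.

Otherwise the last batch contains no heavy reply. A vertex drawn from $\mu$ is then inconsistent, on average, with at least a $1-\theta$ fraction of this batch. So the halved vertices have measure at least $1-\theta-p'=\xi$. This proves the claim.

At the end, the target has weight at least $e^{-\xi\tau/8}$. The other vertices have total weight at most $ne^{-7\xi\tau/16}$, which is smaller. ∎

All weights have $O(\log n)$ bits. Outside the finder, the algorithm spends $O(n)$ time per query.

**Remark 2.3.** The method of [DŁU20] gives a randomized finder of cost $1$. Sample $O(\log n)$ vertices from $\mu$, and let $q$ minimize the sum of distances to the sample. By the calculation in Observation 2.1, no reply $v\ne q$ is consistent with more than half of the sample. By Hoeffding's inequality and a union bound over all pairs, with high probability no reply at $q$ is heavy. The total time is $O(n\log^2n)$, with or without edge lengths.

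## 3 Escaping from Vertex Sets

In this section the weights are fixed, $b\ge2$ is an integer, and $D=n^{O(1)}$ is a bound on the diameter with $D\geq 2$. The closed ball is denoted by $B(u,\rho)$. All slopes $\alpha$ are positive constants, at most $1$.

### 3.1 The recursion

**Lemma 3.1.** *For every $\eta>0$ there is a constant $\kappa$ with the following property. Given a nonempty $X\subseteq V$, one can compute in time $O(|X|\,b\,n^\eta\log n)$ a* net *$E\subseteq X$ of size $O(b)$ such that, for all $u\in V$ and $\rho\ge0$,*
$$|X\cap B(u,\rho)|>|X|/b\quad\Longrightarrow\quad d(u,E)\le\kappa\rho .$$

*Proof.* Let $\ell=\lceil1/\eta\rceil$, $t=\lceil n^\eta\rceil$ and $a=\ell b$. Give each point of $X$ unit mass, and make $\ell$ passes. A pass splits the current points into as few blocks of size at most $at$ as possible.

In a block of mass $W$, let $r(y)$ be the least radius at which the ball around $y$, within the block, has mass at least $W/a$. Scan the points by increasing $r(y)$. Keep $y$ if its ball is disjoint from the balls of the points kept so far. At most $a$ points are kept, and every $y$ is within $2r(y)$ of a kept point. Move the mass of $y$ to such a point, and discard the points that were not kept.

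A pass reduces at most $at^j$ points to at most $at^{j-1}$. So the final set $E$ has at most $a$ points. Sorting the distances within the blocks gives the time bound.

Consider a ball $B(u,\rho)$ during one pass. In a block where this ball has mass at least $W/a$, its points satisfy $r(y)\le2\rho$, so their mass stays in $B(u,5\rho)$. In the other blocks the ball has total mass at most $|X|/a$. Thus a ball of initial mass greater than $|X|/b=\ell|X|/a$ leaves positive mass in $B(u,5^\ell\rho)$. Take $\kappa=5^\ell$. ∎

An *$\alpha$-oracle*, called at $w$, either halts or returns $v\ne w$ with $w\Rightarrow_\alpha v$. By Observation 2.1, Step is a $\sigma$-oracle.

**Definition 3.2.** An *$(M,\alpha)$-escape* takes a set $X$ with $|X|\le M$ and a vertex $q\in X$. It either halts or returns $u\notin X$ with $q\Rightarrow_\alpha u$.

An escape from $X=V$ cannot return, so it yields a finder.

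The *basic escape* evaluates $\Phi$ on $X$. It picks $w$ minimizing $\Phi$ among the vertices of $X$ with $q\Rightarrow_\alpha w$, and calls an $\alpha$-oracle at $w$. A returned vertex $v$ satisfies $q\Rightarrow_\alpha v$ and $\Phi(v)<\Phi(w)$, so $v\notin X$. This is a $(b,\alpha)$-escape with $b$ evaluations and one oracle call.

The next algorithm enlarges any $(M,\alpha)$-escape, at the price of a smaller slope $\alpha'<\alpha$.

> **Algorithm Lift$(X,q)$.**
> 1. Compute a net $E$ of $X$ and add $q$ to it.
> 2. Put $\Psi(v)=\Phi(v)+\alpha' d(q,v)$. Let $z$ minimize $\Psi$ on $E$, and set $u=z$.
> 3. While $u\in X$: put $g=\Psi(z)-\Psi(u)$, and replace $u$ by the result of the given escape on $X\cap B(u,g/(3\kappa))$, started at $u$.
> 4. Return $u$.

**Lemma 3.3.** *Lift is a $(bM,\alpha')$-escape. It computes one net, makes $O(b+\log D)$ evaluations of its own, and calls the given escape $O(\log D)$ times.*

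*Proof.* The function $\Psi$ is $2$-Lipschitz, and
$$u\Rightarrow_\alpha u'\quad\text{implies}\quad\Psi(u')\le\Psi(u)-(\alpha-\alpha')\,d(u,u').\tag{1}$$
So $g\ge0$ throughout. The returned vertex satisfies $\Psi(u)\le\Psi(z)\le\Psi(q)=\Phi(q)$, which means $q\Rightarrow_{\alpha'}u$.

The calls are legal. If $g=0$, the ball is $\{u\}$. If $g>0$, then $d(u,E)\ge g/2$, so by Lemma 3.1 the ball contains at most $|X|/b\le M$ points of $X$.

A call whose result lies in $X$ moves $u$ by at least $\max\{1,g/(3\kappa)\}$. By (1), the first such call makes $g\ge\alpha-\alpha'$, and each later one multiplies $g$ by a constant greater than $1$. Since $g\le2D$, there are $O(\log D)$ calls. ∎

Let $\mathrm{Descend}(\alpha,\alpha')$ denote Lift applied to the basic escape. It is a $(b^2,\alpha')$-escape that calls an $\alpha$-oracle $O(\log D)$ times. Inequality (1) gives the following.

**Observation 3.4.** *Descend calls its oracle only at vertices $w\in X$ with $\Psi(w)\le\Psi(z)$, and these satisfy $q\Rightarrow_{\alpha'}w$. Between consecutive calls, $\Psi(w)$ drops by at least $\alpha-\alpha'$. Descend ends as soon as the oracle returns a vertex outside $X$.*

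### 3.2 Saving the last logarithm

We now answer almost all oracle calls of Descend by computation alone.

**Lemma 3.5.** *On unweighted graphs there is a $(b^2,\sigma/2)$-escape that calls Step $O(1)$ times. It computes one net and makes $O(b\log D)$ evaluations.*

*Proof.* Run $\mathrm{Descend}(\sigma,\sigma/2)$ with the following oracle at $w$. If $X\cap B(w,1)$ has at most $b$ vertices, evaluate $\Phi$ on it, and return some $v\neq w$ with $w\Rightarrow_\sigma v$ if there is one. In all remaining cases call $\mathrm{Step}(w)$.

A Step made after an unsuccessful search either halts or leaves $X$, since replies are neighbors. So there is at most one such Step.

At any other Step we have $|X\cap B(w,1)|>b\ge|X|/b$. Hence $d(w,E)\le\kappa$, and $\Psi(w)\ge\Psi(z)-2\kappa$. By Observation 3.4, this happens at most $1+4\kappa/\sigma$ times. ∎

With edge lengths, a reply can be far away. We replace the neighborhood of $w$ by its *cluster* with respect to a set $F$:
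$$C_F(w)=\{v\in X: d(v,w)<d(v,F)\}.$$

**Lemma 3.6.** *Let $U\subseteq X$ and $|X|\le b^2$. In time $b^4\log^{O(1)}n$ one can compute $F\subseteq U$ of size $O(b\log^2n)$ such that $|C_F(w)|\le b$ for all $w\in U$.*

*Proof.* Start with $F=\emptyset$, at infinite distance from everything. Let $W$ be the set of $w\in U$ whose clusters have more than $b$ vertices. If $W\neq\emptyset$, put $j=\lceil|W|/(2b)\rceil$. For each $v\in X$, list its $j$ nearest points in $W$. The greedy algorithm hits all these lists with $O(b\log n)$ points of $W$. Add these points to $F$.

Each $v$ now lies in at most $j-1<|W|/(2b)$ clusters of vertices of $W$. These clusters have total size less than $b|W|/2$, so fewer than half of them are still too large. Clusters never grow, so $O(\log n)$ repetitions suffice. ∎

**Lemma 3.7.** *Suppose that $\theta>\frac34$, and let $\beta=(4\theta-3)/5$. There is a $(b^2,\beta/2)$-escape that calls Step at most twice. It computes two nets and spends further time $(nb+b^4)\log^{O(1)}n$.*

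*Proof.* For $x\in X$ and $0\le i\le\lceil\log_{1+\beta}D\rceil$, let $F_i(x)$ be the set given by Lemma 3.6 for $U=X\cap B(x,(1+\beta)^i)$. Call $x$ *stable* if none of these sets contains a vertex $e\ne x$ with $x\Rightarrow_\beta e$. Stability can be tested within the claimed time and without queries.

First run $\mathrm{Descend}(\beta,\beta/2)$ from $q$. At an unstable vertex, let the oracle return a witness $e$. At a stable vertex, interrupt the run. This oracle never leaves $X$, so the run is interrupted within $O(\log D)$ calls. We obtain a stable $x\in X$ with $q\Rightarrow_{\beta/2}x$.

Next run $\mathrm{Descend}(\sigma,\sigma-\beta)$ from $x$, with the following oracle.

- At $w=x$, call Step. This occurs at most once.
- At $w\ne x$, put $\rho=d(x,w)$, take the least $i$ with $(1+\beta)^i\ge\rho$, and evaluate $\Phi$ on $C=C_{F_i(x)}(w)$. Return some $v\in C\setminus\{w\}$ with $w\Rightarrow_\sigma v$ if there is one. Otherwise call Step.

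We claim that, in the second case, every heavy reply $v\in X$ at $w$ belongs to $C$. A Step made in this case then halts or leaves $X$, which proves the lemma.

Suppose that $v\notin C$. Then some $e\in F_i(x)$ has $d(e,v)\le d(w,v)$. Every $u\in N(w,v)$ satisfies
$$d(e,u)\le d(e,v)+d(v,u)\le d(w,u).$$
Every other $u$ satisfies $d(e,u)\le d(w,u)+d(e,w)$. Moreover, $d(x,e)\le(1+\beta)\rho$, and $x\Rightarrow_{\sigma-\beta}w$ by Observation 3.4. Since $\sigma-2(1-\theta)=5\beta$, we get
$$\Phi(e)\le\Phi(w)+(1-\theta)\,d(e,w)\le\Phi(x)-(\sigma-\beta)\rho+(1-\theta)(2+\beta)\rho\le\Phi(x)-3\beta\rho .$$
So $e\neq x$ and $x\Rightarrow_\beta e$. This contradicts the stability of $x$. ∎

## 4 Traps

We now turn to the lower bound. All metric spaces below are finite, have integer distances, and have a root $o$. Write $|w|=d(o,w)$. The *radius* is the maximum of $|w|$.

A *profile* is an integer $1$-Lipschitz function $h$ with $h(o)=0$. A point $w'\ne w$ is a *descent* of $h$ at $w$ if
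$$h(w')=h(w)-d(w,w').$$
We view a metric as a complete graph. If $d(v^*,\cdot)$ equals $h$ plus a constant, then every descent of $h$ is a correct reply for the target $v^*$.

Fix $m\ge2$, and call $1,\dots,m$ *classes*. Potential targets will be divided among the classes. The adversary will have more classes than the strategy has queries, so it can give up one class per reply.

### 4.1 Adding points with prescribed distances

Let $H$ have radius at most $A$, where $A\ge1$ is an integer, and put $r=mA$. Let $Y$ be a set of new points, called *tips*. Each tip $y$ has a class $c_y$ and *carries* a profile $h_y$ on $H$.

For each tip, attach to the root a path $o=y_0,y_1,\dots,y_m=y$ with edges of length $A$. The points $y_1,\dots,y_m$ form the *leg* of $y$. Given a profile $h$ on $H$, a class $c$ and a set $S\subseteq Y$, extend $h$ to the legs by
$$h^{c,S}(y_i)=\begin{cases}-iA& y\in S,\\ iA& y\notin S,\ i<c,\\ (i-2)A& y\notin S,\ i\ge c.\end{cases}$$

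Define the space $H[Y]$ as follows. Two points that are not tips keep their distance in $H$ with the paths attached. For a tip $y$ and any point $w$, put
$$d(y,w)=r+\hat h_y(w),\qquad\text{where }\hat h_y=h_y^{c_y,\{y\}} .$$
Two distinct tips are at distance $2r-2A$, so $d$ is symmetric. Note that a carried profile affects only the distances from its own tip to $H$.

**Lemma 4.1.**

1. *$H[Y]$ is a metric space of radius at most $r$.*
2. *If $c_y\ge c$ and $h_y\ge h$ for every $y\in S$, then $h^{c,S}$ is a profile on $H[Y]$.*
3. *For $y\notin S$ and $1\le i\le m$ with $i\ne c$, the point $y_{i-1}$ is a descent of $h^{c,S}$ at $y_i$. For $y\in S$ and $0\le i<m$, the point $y_{i+1}$ is a descent at $y_i$. A tip $y\in S$ is a descent at every $w\in H$ with $h(w)=h_y(w)$.*

*Proof.* We first verify the inequalities in part 2. Write $f=h^{c,S}$. On the points that are not tips, $f$ is $1$-Lipschitz, as one checks along each leg. It remains to show $|f(y)-f(w)|\le r+\hat h_y(w)$ for a tip $y$ and any $w$.

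If $y\in S$, then $f(y)=-r$. The inequality follows from $-r\le f\le\hat h_y$, which holds by the assumptions on $S$.

If $y\notin S$, then $f(y)=r-2A$, and we need
$$f(w)+\hat h_y(w)\ge-2A\qquad\text{and}\qquad f(w)-\hat h_y(w)\le2r-2A .$$
Consider the first inequality. On $H$, both terms are at least $-A$. At the $i$th point of a leg, either both terms are at least $(i-2)A$, or one equals $-iA$ and the other is at least $(i-2)A$. For the second inequality, if $w$ is not a tip, both terms have absolute value at most $|w|\le r-A$. If $w$ is a tip, then $f(w)\le r-2A$ and $\hat h_y(w)\ge-r$.

Now apply these inequalities to $f=\hat h_y$. They give every triangle inequality $d(y,w)\le d(y,w')+d(w',w)$ in which $y$ is a tip. It remains to check $d(w,w')\le d(w,y)+d(y,w')$ for a tip $y$ and two points $w,w'$ that are not tips.

- If both lie on the leg of $y$, this is clear.
- If neither does, the right side is at least $2(r-A)\ge|w|+|w'|$.
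- If only $w=y_i$ does, use $\hat h_y(w')\ge|w'|-2A$ and $i\le m-1$. The right side is at least $2r-(i+2)A+|w'|\ge iA+|w'|$.

Distinct points are at positive distance, and $|y_i|=iA$. This proves parts 1 and 2. Part 3 follows directly from the definitions. ∎

### 4.2 Two constructions

**Definition 4.2.** A *trap of length $R$ and width $b$, for budget $P$,* is a rooted point set $\Gamma$ that advances through states $0,1,\dots,R$. Each state specifies a metric, profiles $h_1,\dots,h_m$ with $h_c\le h_m$, and a *frontier* point at which all these profiles agree. We require the following.

- **(T1)** An advance moves the frontier, changes no value $|w|$, and increases no value $h_c(w)$. The profiles of earlier states remain profiles in the new metric.
- **(T2)** At each point other than the frontier, some point is a descent of all but at most one of $h_1,\dots,h_m$.
- **(T3)** Before each advance, the trap is given at most $P$ pairs of points and a list of at most $P$ points, possibly with repetitions. It can advance so that the given pairs keep their distances, and the profiles change on at most $6P/b$ entries of the list.

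Our first trap has size nearly linear in its width. It hides its own metric.

**Lemma 4.3.** *If $b^2\ge12KP$, there is a trap of length $K$ and width $b$, for budget $P$, with $1+Kbm$ points and radius at most $m^K$.*

*Proof.* Let $H_0=\{o\}$. Let $H_i=H_{i-1}[Y_i]$, where the *layer* $Y_i$ consists of $b$ tips of class $m$, and $A=m^{i-1}$. The trap is $H_K$.

In state $j$ we have chosen tips $u_1\in Y_1,\dots,u_j\in Y_j$. The frontier is $u_j$, with $u_0=o$. The profile $h_c$ is obtained by extending through the layers with class $c$. We use $S=\{u_i\}$ in layers $i\le j$, and $S=\emptyset$ in later layers. Then $h_c\le h_m$, and all profiles agree at the frontier.

A tip of $Y_i$ carries the restriction of the current $h_m$ to $H_{i-1}$, until it is *frozen*. After that it keeps the profile it has. We only choose unfrozen tips. The restriction of $h_m$ to $H_{i-1}$ does not change after state $i-1$, so $u_i$ carries this restriction in all later states.

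By induction on $i$, Lemma 4.1 shows two things: $H_i$ is a metric space, and the functions $h_c$ of the current and all earlier states restrict to profiles on it. The first conclusion of each step uses the second conclusion of the previous step. This gives (T1), whose other requirements are immediate. Lemma 4.1(3) gives (T2). In particular, $u_{i+1}$ is a descent at $u_i$ for $i<j$.

For (T3), suppose that at least $b/2$ tips of $Y_{j+1}$ are unfrozen. The endpoints of the given pairs and the entries of the list number at most $3P$. So the leg of some unfrozen tip contains at most $6P/b$ of them. Freeze every tip of a later layer that is paired with a point of this leg, and choose the tip of this leg as $u_{j+1}$.

The profiles change only on this leg. Distances change only between this leg and unfrozen tips of later layers, so the given pairs are unaffected. All advances together freeze at most $6KP/b\le b/2$ tips, which justifies the supposition. ∎

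The second trap has a fixed metric and a recursive structure.

**Lemma 4.4.** *For all $\ell,K\geq1$ and $b\ge2$, and any budget, there is a trap of length $K^\ell$ and width $b$ with at most $2mK^\ell b^{\ell+1}$ points and radius at most $(2m)^{\ell K+1}$.*

*Proof.* Take the tree whose *nodes* are the sequences of at most $\ell$ pairs $(j,a)\in\{1,\dots,K\}\times\{1,\dots,b\}$. A node of depth $i$ whose last pair is $(j,a)$ is joined to its parent by an edge of length $(2m)^{(\ell-i)K+j}$.

The *type* of a node is its sequence of first coordinates. Order the types lexicographically, with prefixes first. There are more than $K^\ell$ types. The *successors* of a node $u$ are the nodes of the next type whose parent is $u$ or an ancestor of $u$. Unless $u$ has the last type, it has $b$ successors. If $u$ is not a leaf, its successors are children of $u$.

Join each leaf $u$ to each of its successors $v$ by a *bridge* $u=z_0,\dots,z_m=v$. The bridge has $m$ edges of length $\lambda=d(u,v)/m$, where $d(u,v)$ is the tree distance. Use the shortest-path metric of the resulting graph. Bridges do not change the distances between nodes. The bounds on size and radius follow by counting and by summing geometric series.

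Let $\pi$ be the parent of $v$. If the first edge from $\pi$ towards $u$ has length $(2m)^e$, then $d(\pi,u)\le2(2m)^e$, whereas $d(\pi,v)=(2m)^{e+1}$. Hence
$$d(\pi,u)\le\lambda.\tag{2}$$

In state $j$ the *active* nodes are $u_0=o,u_1,\dots,u_j$, each a successor of the previous one. The frontier is $u_j$. The active set is closed under taking ancestors. For a node $w$, let $\bar w$ be its deepest active ancestor, possibly $w$ itself. For every class, put
$$h_c(w)=h(w)=|w|-2|\bar w| .$$
On a bridge, put
$$h_c(z_i)=\min\{h(u)+i\lambda,\ h(v)+(m-i)\lambda\},$$
with one exception: if both ends are active and $i\le m-c$, put $h_c(z_i)=h(u)-i\lambda$.

Along a tree edge, $h$ changes by exactly the length of the edge. On a bridge with an inactive end, the minimum is $1$-Lipschitz and has the correct end values. On a bridge with both ends active, (2) gives
$$h(v)+m\lambda-h(u)=2d(\pi,u)\in[0,2\lambda].$$
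So $h_c$ drops by $\lambda$ along every edge of this bridge except $z_{m-c}z_{m-c+1}$, where it changes by at most $\lambda$ in absolute value. Thus each $h_c$ is a profile, and $h_c\le h_m$. Activating a node only lowers values, so (T1) holds.

For (T2), we list a descent at every point except the frontier.

- At an inactive node, take its parent.
- At an active node that is not a leaf, take its active successor.
- At $z_i$ with $0\le i<m$, on a bridge with both ends active, take $z_{i+1}$. This fails only for class $m-i$, and it covers the active leaves.
- Inside any other bridge, move towards the end that attains the minimum.

For (T3), activating a successor $v$ changes the profiles only on the subtree of $v$ and inside the bridges with an end in that subtree. Each point belongs to at most two of these $b$ regions. So one region contains at most $2P/b$ entries of the list. ∎

## 5 The Adversary

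A single trap wastes $R$ queries. We now force the strategy to pay this price $L$ times.

**Lemma 5.1.** *Let $L,R,M$ be positive integers. Put $Q=LR$, $m=Q+1$ and $P'=P+3nQ$. Suppose that there is a trap $\Gamma$ of length $R$, width $b$ and radius at most $A$, for budget $P'$, and that*
$$n\ge2^{L+2}m^2(|\Gamma|+M),\qquad M\ge20\,Q\left(\frac{P'}b+\frac{P'}M+1\right).\tag{3}$$
*Then every deterministic strategy with at most $P$ probes and $Q$ queries fails, with correct replies, on some $n$-point metric with integer distances at most $4Lm^3A$.*

*Proof.* We describe a metric that changes during the game. No distance revealed to the strategy ever changes.

**The core.** Put $r=mA$. Take a complete binary tree of height $L$, and subdivide each edge into a *branch* of $m$ edges of length $r$. Call the result $T$.

For each $x\in T$, take a copy $\Gamma_x$ of the trap, with its own state and its own profiles $h_{x,c}$. Let $W_x=\Gamma_x[Y]$, where $Y$ is a set of $M$ tips of class $m$, called *ports*. The set $Y$ is the same for all $x$. In $W_x$, a port carries the current $h_{x,m}$.

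The root and the leg points of $W_x$ are its *gates*. For adjacent $x,x'\in T$, join each gate of $W_x$ to the same gate of $W_{x'}$ by an edge of length $r$. Let $H$ be the resulting shortest-path metric, rooted at the root of the top copy. Its radius is at most $A'=(Lm+1)r$.

The distances between gates are the same in all copies and all states. Also, each $w\in\Gamma_x$ is at least as close to the root of $W_x$ as to any other gate. Writing $d_x$ for the metric of $W_x$, we obtain the distances in $H$:

- inside $W_x$, they are given by $d_x$;
- from $w\in W_x$ to the gate $z$ of $W_{x'}$, the distance is $d_x(w,z)+d_T(x,x')$;
- between points of different traps, a shortest path passes through the roots of both traps.

In particular, distances to the root of $H$ never change.

**The candidates.** The full space is $H[Z]$, built with $A'$ in place of $A$. The tips in $Z$ are the *candidates*. There are $M$ candidates for each pair consisting of a leaf of $T$ and a class.

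For each $x\in T$ and each class $c$ we keep a set $S_{x,c}$ of *open* ports, initially empty. A candidate $y$ of class $c$ with leaf $x_y$ carries the function whose restriction to $W_x$ is
$$d_T(x,x_y)-Lmr+(h_{x,c})^{c,S_{x,c}} .\tag{4}$$

A port or candidate can be *frozen*. From then on it keeps the profiles that it carries at that moment; for a port, this applies in all copies. Ports and candidates that are not frozen are *live*.

By (3), the space has at most $n$ points. Attach any missing points to the root by unit edges. The diameter is at most $2mA'\le4Lm^3A$.

The adversary answers probes from the current metric and *records* the probed pairs. After replying $v$ to a query $q$, it also records $(q,v)$, and it records $(q,y)$ and $(v,y)$ for every candidate $y$. At most $P'$ pairs are ever recorded.

**Two moves.** The adversary keeps a *current subtree* of $T$, initially all of $T$. It contains the leaves of all live candidates. The metric changes only through the following moves.

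*Advance $x$.* Apply (T3) to $\Gamma_x$, with the recorded pairs inside $\Gamma_x$. The list contains $w$ once for each recorded pair that joins $w\in\Gamma_x$ to a candidate or to a port in any copy. Before updating the carried profiles, freeze the port or candidate of each entry on which the profiles change. This freezes at most $6P'/b$ of them.

*Concede at $x$.* Choose a branch $x_0,x_1,\dots,x_m$ going down from the root $x_0$ of the current subtree, such that $x$ is not in the subtree of $x_1$. Choose a live port $a$ whose legs, over all copies, occur in the fewest recorded pairs with candidates. Freeze those candidates, the port $a$, and all candidates whose leaves are outside the subtree of $x_m$. For each class $c$, add $a$ to $S_{x',c}$ for all $x'$ outside the subtree of $x_c$. The subtree of $x_m$ becomes the current subtree.

Neither move changes a recorded distance. An advance changes distances only inside $\Gamma_x$, and between the points where its profiles change and live ports or candidates. A concession changes distances only between the legs of $a$ and live candidates.

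**The space stays a metric.** By (T1), the ports always carry profiles. We must show that each candidate's function (4), whether current or frozen, is a profile on $H$. It vanishes at the root.

Inside $W_x$, apply Lemma 4.1(2). An open port was frozen when it was opened, and at that time it carried $h_{x,m}$. By (T1), this profile is at least every later $h_{x,c}$, as the lemma requires.

Along an edge between adjacent copies, the first term of (4) changes by $r$. The last term is unchanged, unless the edge joins copies $x_{c-1}$ and $x_c$ of a conceded branch and lies on a leg of the port opened there. In that case the candidate was live after that concession, so its leaf lies in the subtree of $x_m$. Going down the edge, the first term falls by $r$ and the last term rises by an amount in $[0,2r]$. The total change is again at most $r$ in absolute value.

So (4) is a profile, and $H[Z]$ is a metric by Lemma 4.1(1).

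**The replies.** If the query $q$ is the frontier of a trap $\Gamma_x$ whose state is less than $R$, first advance $x$. Then reply as follows.

1. If $q\in\Gamma_x$ is not the frontier, give the point from (T2).
2. If $q$ is the frontier of $\Gamma_x$ in state $R$, concede at $x$ unless this has already been done. Reply with the copy in $W_x$ of the port opened by that concession.
3. If $q$ is on a port's leg in $W_x$, and $x$ is in the current subtree, give the previous point of the leg.
4. If $q$ is on a port's leg in $W_x$, and $x$ is outside the current subtree, give the same gate in the adjacent copy towards the current subtree.
5. If $q$ is on a candidate's leg, freeze that candidate and give the previous point of the leg.
6. If $q$ is one of the added points, give the root.

Each reply is correct for all live candidates outside at most one class. This is immediate in cases 1 and 6. In case 2, the port is open at $x$ for every class, and it carries the final profile $h_{x,m}$. All profiles of $\Gamma_x$ agree at the frontier, so Lemma 4.1(3) applies. The same lemma covers case 5, and also case 3, because no port is open in the current subtree. In case 4, the first term of (4) falls by $r$. The last term changes only if the edge is the $c$th edge of a conceded branch, which singles out one class $c$.

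After each reply, freeze all candidates of the exceptional class, if there is one.

**Two candidates survive.** Each concession occurs at a different $x$, after $R+1$ queries in $\Gamma_x$. So there are fewer than $L$ concessions, and a branch is always available. At most $Q(6P'/b+1)\le M/2$ ports are ever frozen. Hence the port chosen in a concession occurs in at most $2P'/M$ recorded pairs with candidates.

Since $m>Q$, some class is never exceptional. Consider the $M$ candidates of this class at a leaf of the final subtree. By (3), at most
$$Q\left(\frac{6P'}b+\frac{2P'}M+1\right)\le M-2$$
of them are frozen. So two candidates are live at the end.

Every reply was correct for both of them when it was given. It is still correct in the final metric, because the three distances that express its correctness were recorded. All probe answers also agree with the final metric. The strategy therefore sees the same transcript for two different targets, and it fails on one of them. ∎

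## 6 Proofs of the Main Theorems

*Proof of Theorem 1.1.* Use Lemma 3.1 with $\eta/2$ in place of $\eta$, so that polylogarithmic factors in the time can be absorbed.

For (a), put $b=\lceil n^{1/k}\rceil$. Start from the basic escape, with Step as its oracle. Apply Lemma 3.3 a total of $k-1$ times, halving the slope each time. The result escapes from sets of size up to $b^k\ge n$, so it is a finder. Its cost is $R=O(\log^{k-1}n)$. It computes polylogarithmically many nets and makes $b\log^{O(1)}n$ evaluations. Its time is therefore $b\,n^{1+\eta/2}\log^{O(1)}n$.

For (b) and (c), put $b=\lceil n^{1/(k+1)}\rceil$. Start from Lemma 3.5 for (b), and from Lemma 3.7 for (c). In (c) we can choose $\frac34<\theta<1-p$, and $b^4=O(nb)$ because $k\ge2$. After $k-1$ applications of Lemma 3.3, the escape handles sets of size up to $b^{k+1}\ge n$. We again have $R=O(\log^{k-1}n)$ and time $b\,n^{1+\eta/2}\log^{O(1)}n$.

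In all three cases, Lemma 2.2 completes the proof. ∎

*Proof of Theorem 1.2.* Decreasing $\eta$ only strengthens the first claim, so assume that $\eta<1/k$. With logarithms to base $2$, put
$$L=\Big\lfloor\tfrac\eta4\log n\Big\rfloor,\qquad K=\Big\lfloor\frac{\log n}{2k^2\log\log n}\Big\rfloor,\qquad R=K^{k-1},\qquad M=\lceil n^{1-\eta/3}\rceil .$$
Then $Q=LR=\Omega(\log^kn/(\log\log n)^{k-1})$ and $m\le\log^kn$. For $P=n^{1+\gamma_k-\eta}$ we have $P'=O(P)$. In particular, $P'/M=O(n^{1-2\eta/3})$.

If $k=2$, use Lemma 4.3 with $b=M$. Its hypothesis $b^2\ge12KP'$ holds for large $n$. If $k\ge3$, use Lemma 4.4 with $\ell=k-1$ and $b=\lfloor n^{1/k-\eta/2}\rfloor$.

In both cases,
$$|\Gamma|\le M\,n^{o(1)},\qquad P'/b=O(n^{1-\eta/2}),\qquad A\le(2m)^{(k-1)K+1}\le n^{1/2+o(1)} .$$
Since $2^L\le n^{\eta/4}$, both conditions in (3) hold for large $n$, and $4Lm^3A\le n$. Lemma 5.1 shows that $Q$ queries do not suffice.

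For unrestricted lengths, take $P=n^{2-\eta}$, $L=1$, $R=K=\lfloor n^{\eta/20}\rfloor$ and $b=M=\lceil n^{1-\eta/3}\rceil$, and use Lemma 4.3. We still have $P'=O(P)$. Also $m^2|\Gamma|=O(n^{1-\eta/3+\eta/5})=o(n)$ and $KP'=o(M^2)$. So Lemmas 4.3 and 5.1 apply. ∎

*Proof of Corollary 1.3.* The choice of $k$ gives $1/(k+1)<\gamma<\gamma_k$. Apply Theorem 1.2 and Theorem 1.1(c) with a sufficiently small $\eta$. For $p\ge\frac14$, apply Theorem 1.1(a) with $k+1$ in place of $k$. ∎

## 7 Open Problems

Our lower bounds use dense graphs with edge lengths. For unweighted graphs we only have the upper bounds of Theorem 1.1(b), and we do not know whether the exponent $3/2$ is optimal for $O(\log n)$ queries.

The condition $p<\frac14$ enters only through Lemma 3.7. Either that lemma extends to all $p<\frac12$, or stronger noise changes the tradeoff itself.

Finally, we have treated $p$ as a constant. The dependence on $\frac12-p$ remains to be determined, as do the powers of $\log\log n$ and the behavior exactly at the steps of the staircase.

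## References

- [Ald83] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- [CDG06] T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. *ESA*, 2006.
- [CF25] M. Costa, E. Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115.
- [Cha17] C.-L. Chang. A lower bound for metric 1-median selection. arXiv:1401.2195.
- [Cha18] C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. arXiv:1509.05662.
- [DŁU20] D. Dereniowski, A. Łukasiewicz, P. Uznański. An efficient noisy binary search in graphs via median approximation. arXiv:2005.00144.
- [DŁU21] D. Dereniowski, A. Łukasiewicz, P. Uznański. Noisy (binary) searching: simple, fast and correct. arXiv:2107.05753.
- [DMS19] A. Deligkas, G. B. Mertzios, P. G. Spirakis. Binary search in graphs revisited. arXiv:1702.08899.
- [DTUW19] D. Dereniowski, S. Tiegel, P. Uznański, D. Wolleb-Graf. A framework for searching in graphs in the presence of errors. arXiv:1804.02075.
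- [EK17] E. Emamjomeh-Zadeh, D. Kempe. A general framework for robust interactive learning. arXiv:1710.05422.
- [Eke74] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.
- [EKS16] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016. arXiv:1503.00805.
- [GMMMO03] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE Transactions on Knowledge and Data Engineering*, 2003.
- [Ind99] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.
- [Kat88] M. Katětov. On universal metric spaces. *General Topology and its Relations to Modern Analysis and Algebra VI*, 1988.
- [MP03] R. R. Mettu, C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.
- [OP06] K. Onak, P. Parys. Generalization of binary search: searching in trees and forest-like partial orders. *FOCS*, 2006.
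- [TZ01] M. Thorup, U. Zwick. Compact routing schemes. *SPAA*, 2001.
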